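# Reverse Stress Testing with Generative Models: An Exact Criterion and the Limits of Validation on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Deo show that a generator reproducing the limiting tail density of heavy-tailed risk factors also reproduces their most plausible stress scenarios. Under their regular-variation assumption, we determine how far this hypothesis can be weakened. A generator recovers the limiting reverse-stress solutions of all regular loss systems if and only if it eventually orders stress regions correctly by their peak density. For nonnegative factors and exposures, we prove the same equivalence for nondegenerate networks of $K$ agents, and we characterize the laws for which such networks suffice to validate a generator. Two quantitative results show what this validation can miss. For multivariate Pareto data with $d$ factors and tail index $s$, and generators whose downward density slopes differ by at most a factor $\kappa$, validity on $K<d$ agents leaves a worst-case likelihood loss of exactly $[1+(\kappa-1)(1-K/d)]^{s+d}$. For tail densities that are nonincreasing in each factor, a radial error factor $\lambda$ on all networks implies an error factor of at most $\exp(\frac\pi2\sqrt{\lambda^2-1})$ on all monotone systems. The constant $\pi/2$ cannot be reduced.

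## 1. Introduction

A reverse stress test starts from a loss and asks for the most likely way to incur it. When the loss lies beyond the range of the data, the search is run on a fitted generator. Its answer is useful only if it is also nearly the most likely scenario under the true law.

Gupta and Deo (2026), hereafter GD, study generators for heavy-tailed risk factors. For joint-stress probabilities, their Proposition 1 gives an exact criterion, namely preservation of the limiting tail measure. For reverse stress testing, their Theorem 2 gives a sufficient condition: the scaled generated density converges to the limiting tail density $\varphi^\star$ and has no remote peaks. This leaves two questions.

**(Q1) Necessity:** Which part of density preservation is needed for correct reverse-stress solutions?

**(Q2) Validation:** If a generator gives correct or nearly correct scenarios for linear exposure networks, how wrong can it be for larger or nonlinear systems?

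We measure errors radially. An error factor $\lambda$ means that the generated scenario is as likely, in the limit, as the optimal scenario multiplied by $\lambda$. With $d$ risk factors and tail index $s$, this is a likelihood loss of $\lambda^{s+d}$. The paper makes three contributions.

**i) An exact criterion for reverse-stress validity:** We answer (Q1) by showing that a generator is valid for all regular systems exactly when it is *rank preserving*. This means that, given two stress regions with different limiting peak densities, it eventually assigns the higher peak to the correct one. Neither the tail measure nor the tail index has to be preserved. The equivalence also holds within the class of nondegenerate $K$-agent networks with nonnegative factors and exposures, for each $K$.

**ii) The number of agents needed for validation:** Validity on these $K$-agent networks implies validity on all systems if and only if the directions of their unique solutions are dense. For a mixture of $m$ Student laws with a common tail index and diagonal scale matrices, folded onto the orthant, $\min(m,d)$ agents suffice and can be necessary. The multivariate Pareto law needs $d$ agents. For that law, among generators whose downward slopes differ by at most a factor $\kappa$, the worst error factor on $M$ agents, $K<M\le d$, is exactly
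$$1+(\kappa-1)(1-K/M).$$
The extremal generator gives exactly optimal scenarios and exactly correct peak densities on every network of at most $K$ agents, at all large stress levels.

**iii) Sharp amplification of small errors:** Suppose $\varphi^\star$ is nonincreasing in each factor. An error factor $\lambda$ on all networks implies an error factor of at most $\exp(\frac\pi2\sqrt{\lambda^2-1})$ on all systems with monotone limit, in every dimension. A generator whose level curves are logarithmic spirals attains the exponent to first order as $\lambda\downarrow1$. It does so on a two-firm clearing network.

### 1.1. Literature Review and Positioning

We relate the results to four strands of work.

**i) Reverse stress testing.** Breuer et al. (2009) and Glasserman et al. (2015) develop the selection of severe but plausible scenarios. Hurlin et al. (2026) and Sparviero and Viola (2026) give recent formulations and procedures. For elliptical models, it is well known that the most likely scenario depends only on the shape of the density contours. The closest result to ours is GD's Theorem 2. We know of no earlier converse to it, and of no earlier bounds transferring reverse-stress accuracy from one class of systems to another.

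**ii) Identification of tail measures.** Half-space probabilities determine a tail measure on the orthant (Boman and Lindskog, 2009). For noninteger $s$, nonnegative portfolios suffice (Basrak et al., 2002). One agent at a time can therefore be enough to identify all limiting stress probabilities. Our examples show that reverse-stress validation can require $d$ agents.

**iii) Revealed preference.** We compare stress regions through chains in which each solution is feasible for the next problem. This idea is due to Samuelson (1948) and Houthakker (1950). Mas-Colell (1977) studies the recovery of convex preferences from demand, Afriat (1973) treats approximate optimization, and Forges and Minelli (2009) allow general budget sets. For one agent and convex homothetic contours, our criterion is a form of classical duality. Here the contours need not be convex, and the generator need not be homothetic or converge. Our sharp bound on the cost of a chain combines the method of sweeping tangents (Apostol and Mnatsakanian, 2012) with the Blaschke–Santaló inequality.

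**iv) Abstract convexity.** Envelopes of minima of linear functions are studied by Rubinov (2000). It is known there that $d$ linear functions suffice to represent an increasing homogeneous function on the orthant, and Lemma 1(ii) recalls this fact. Theorem 3 gives the sharp loss from using fewer, under a bound on slope ratios.

All results are at the population level and use Assumption 1 below. Table 1 lists their further conditions.

*Table 1. Conditions used in the main results.*

| Result | Additional conditions |
|---|---|
| Criterion for all systems (Theorem 1, Corollary 1) | Maxima are attained |
| Criterion for networks; number of agents (Theorems 1, 2) | Also nonnegative factors and exposures |
| Exact loss from too few agents (Theorem 3) | As for networks; balanced generator; Pareto data for equality |
| Amplification of errors (Theorem 4) | As for networks; monotone tail density and limiting loss |

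**Paper Outline.** Section 2 sets up the model and Section 3 answers (Q1). Sections 4 and 5 answer (Q2) for exact and approximate validation. Proofs are in the appendices.

**Notation.** We write $\|z\|$ for the $\ell_1$ norm, $\|z\|_2$ for the Euclidean norm, and $e_i$ for the coordinate vectors. Inequalities, positive parts and monotonicity are coordinatewise. "Homogeneous" means positively homogeneous of degree one, unless another degree is given. "Eventually" means for all large $u$.

## 2. Problem Setup and Modeling Assumptions

Let $\mathcal E\subset\mathbb R^d$, $d\ge2$, be a cone equal to the closure of its interior. Put $\Theta=\{z\in\mathcal E:\|z\|=1\}$. We adopt GD's assumption on the data.

**Assumption 1.** The law $P$ has a density $f_P$ on $\mathcal E$ that is continuous outside a ball. For some $s>0$, $t^{s+d}f_P(tz)\to\varphi^\star(z)\in(0,\infty)$ locally uniformly on $\mathcal E\setminus\{0\}$ as $t\to\infty$.

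By GD's Lemma 1, $\varphi^\star$ is continuous and homogeneous of degree $-(s+d)$. Hence the *gauge*
$$g=(\varphi^\star)^{-1/(s+d)},\qquad g(0)=0,$$
is continuous, homogeneous and positive away from the origin.

Let $\mathcal L_*$ be the set of nonzero, nonnegative, continuous homogeneous functions on $\mathcal E$, with the topology of uniform convergence on $\Theta$. It contains $\ell(z)=\|z\|$. For $L\in\mathcal L_*$, put
$$V(L)=\min\{g(z):L(z)\ge1\}=\Big(\max_{g\le1}L\Big)^{-1},$$
and let $\mathcal Y^\star(L)$ be the set of minimizers. These are the limiting reverse-stress solutions. The map $V$ is continuous, and $V(cL)=V(L)/c$.

### 2.1. Systems and generators

A *system* is a finite family of losses $G_j$ such that each $u^{-1}G_j(u\,\cdot)$ converges locally uniformly to a continuous homogeneous $G_j^\star$, and $L=(\min_jG_j^\star)_+$ is nonzero. We call $L$ its *limit*. These are GD's regular asymptotically homogeneous systems, restricted to the stressed components.

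The scaled stress region is $\Gamma_u=\{z\in\mathcal E:G_j(uz)\ge u\text{ for all }j\}$. For bounded $z_u$,
$$\liminf L(z_u)>1\ \Rightarrow\ z_u\in\Gamma_u\text{ eventually}\ \Rightarrow\ \liminf L(z_u)\ge1.\tag{1}$$
Each $L\in\mathcal L_*$ is itself a system, with $\Gamma_u=\{L\ge1\}$.

A *generator* is a family $\{f_u\}$ of probability densities on $\mathcal E$ such that, for each $L\in\mathcal L_*$, the peak
$$m_u(L)=\max\{f_u(uz):L(z)\ge1\}$$
is eventually attained. This holds if $f_u$ is upper semicontinuous outside a ball of radius $o(u)$ and vanishes at infinity.

For a system, let $\mathcal Y_u$ be the set of maximizers of $f_u(u\,\cdot)$ on $\Gamma_u$. We write $\mathcal Y_u(L)$ when the system is $L$ itself. Like GD, we consider only systems for which $\mathcal Y_u$ is eventually nonempty. The *error factor* on a system with limit $L$ is
$$\operatorname{err}=\limsup_{u\to\infty}\ \sup_{z\in\mathcal Y_u}\frac{g(z)}{V(L)}.$$
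By (1), $\operatorname{err}\ge1$, with equality exactly when $\sup_{z\in\mathcal Y_u}\operatorname{dist}(z,\mathcal Y^\star(L))\to0$. GD's Lemma 6 and Theorem 2 give $\operatorname{err}=1$ for density-preserving generators.

### 2.2. Networks

Whenever networks are discussed, $\mathcal E=\mathbb R^d_+$. A *$K$-agent network* is a loss
$$L(z)=\min_{j\le K}a_j\cdot z,\qquad a_j\in\mathbb R^d_+\setminus\{0\}.$$
It is the limit of the reinsurance system $G_j(x)=(a_j\cdot x-c_j)_+$ in GD's Example 1. Let $\mathcal L_K$ be the class of these losses. The classes increase with $K$, and $\mathcal L_\infty$ denotes their union. A network is *nondegenerate* if all its exposures are positive and $\mathcal Y^\star(L)$ is a single point.

Below, $\mathcal L$ stands for $\mathcal L_*$ or for $\mathcal L_K$ with $1\le K\le\infty$. We say that $\mathcal L$ *covers* a function that is a pointwise supremum of members of $\mathcal L$, and covers a system if it covers its limit. The part of the gauge visible to $\mathcal L$ is
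$$g_{\mathcal L}(z)=\sup_{L\in\mathcal L}V(L)L(z),\qquad\text{so that}\quad V(\ell)\,\ell\le g_{\mathcal L}\le g.$$
Define $\operatorname{err}_{\mathcal L}$ like $\operatorname{err}$, with $g_{\mathcal L}(z)$ in the numerator. For $\mathcal L_K$ we write $g_K$ and $\operatorname{err}_K$. Since $g\in\mathcal L_*$, we have $g_{\mathcal L_*}=g$.

**Lemma 1.**

(i) *The function $g_K$ is continuous, and $g_K(z)=\sup_A\min\{g(y):y\ge0,\ Ay\ge Az\}$, where $A$ ranges over nonnegative matrices with at most $K$ rows.*

(ii) *For finite $K$, $\mathcal L_K$ covers every minimum of $K$ convex nondecreasing members of $\mathcal L_*$. The class $\mathcal L_d$ covers every nondecreasing member. If $\mathcal L_K$ covers $g$, then $g_K=g$.*

(iii) *Nondegenerate networks are dense in $\mathcal L_K$. For each of them, $\{L\ge1,\ g_K\le V(L)\}=\mathcal Y^\star(L)$.*

## 3. Rank-Preserving Stress Generation

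**Definition 1 (Rank preservation).** A generator is *rank preserving on $\mathcal L$* if, for all $L,L'\in\mathcal L$,
$$V(L')>V(L)\quad\Longrightarrow\quad m_u(L')<m_u(L)\ \text{ eventually}.$$

A reverse stress test compares scenarios inside one region, whereas Definition 1 compares different regions. The next result shows that accuracy of the first kind forces accuracy of the second kind.

**Proposition 1 (From scenarios to rankings).** *Suppose Assumption 1 holds and $\operatorname{err}\le\lambda$ on a dense subset of $\mathcal L$, where $\lambda\ge1$. Put*
$$\Lambda=\exp\big(c\sqrt{\lambda^2-1}\big),$$
*with $c=\pi/2$ for $\mathcal L\in\{\mathcal L_1,\mathcal L_\infty,\mathcal L_*\}$ and $c=\pi$ otherwise. Then, for $L,L'\in\mathcal L$,*
$$V(L')>\Lambda V(L)\quad\Longrightarrow\quad m_u(L')<m_u(L)\ \text{ eventually}.\tag{2}$$
*Moreover, $\operatorname{err}_{\mathcal L}\le\Lambda$ on every system covered by $\mathcal L$.*

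The case $\lambda=1$ leads to the answer to (Q1).

**Theorem 1 (Characterization of reverse-stress validity).** *Under Assumption 1, the following are equivalent.*

(a) *$\operatorname{err}=1$ on a dense subset of $\mathcal L$.*

(b) *The generator is rank preserving on $\mathcal L$.*

(c) *$\operatorname{err}_{\mathcal L}\le1$ on every system covered by $\mathcal L$.*

(d) *$\operatorname{err}=1$ on every system, if $\mathcal L=\mathcal L_*$, and on every nondegenerate network in $\mathcal L_K$, if $\mathcal L=\mathcal L_K$.*

We call such a generator *valid on $\mathcal L$*. Validity is far weaker than density preservation. For example, the law with density proportional to $e^{-g}$ is valid on $\mathcal L_*$, although all its moments are finite.

GD also conclude that the generated and true peak densities on the stress region have ratio tending to one. Given validity, this needs to be checked only for the norm.

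**Corollary 1.** *Under Assumption 1, $\operatorname{err}=1$ and the ratio of peak densities tends to one on every system if and only if the generator is rank preserving on $\mathcal L_*$ and*
$$u^{s+d}\max_{\|x\|\ge cu}f_u(x)\to c^{-(s+d)}\max_\Theta\varphi^\star\qquad\text{for all }c>0.\tag{3}$$

## 4. Validation on Networks of Limited Size

### 4.1. When $K$ agents suffice

Say that *$K$ agents suffice for $P$* if every generator valid on $\mathcal L_K$ is valid on $\mathcal L_*$. Let
$$X_K=\big\{z/\|z\|:\ \mathcal Y^\star(L)=\{z\}\text{ for some }L\in\mathcal L_K\big\}.$$

**Theorem 2.** *Under Assumption 1 on $\mathbb R^d_+$, $K$ agents suffice for $P$ if and only if $X_K$ is dense in $\Theta$. In that case $g_K=g$.*

**Corollary 2.**

(i) *If $\varphi^\star$ is strictly decreasing in each coordinate, then $d$ agents suffice.*

(ii) *For the multivariate Pareto law $f_P(x)=c_0(1+\|x\|)^{-(s+d)}$, $d-1$ agents do not suffice.*

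(iii) *Let $\varphi^\star=\sum_{i\le m}N_i^{-(s+d)}$, where $N_i(z)^2=\sum_lw_{il}z_l^2$ and all $w_{il}>0$. Then $\min(m,d)$ agents suffice. For $2\le m\le d$, there are weights for which $m-1$ agents do not.*

The densities in (iii) are the limits of mixtures of $m$ Student laws with $s$ degrees of freedom and diagonal scale matrices, folded onto the orthant. Each additional volatility regime can thus require one more agent.

### 4.2. The exact loss from too few agents

To bound the error beyond the validated class, some restriction on the generator is needed. We use one that depends only on its contours.

**Definition 2 (Balanced generators).** Let $\kappa\ge1$. A function $f$ on $\mathbb R^d_+$ is *$\kappa$-balanced beyond radius $t$* if
$$f(y)\le f(x)\quad\text{whenever }\|x\|>t\ \text{ and }\ \|(y-x)_+\|\ge\kappa\|(x-y)_+\|.$$
A generator is *$\kappa$-balanced* if $f_u$ is $\kappa$-balanced beyond a radius $t(u)=o(u)$.

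For a differentiable density, the condition holds if at each point the slopes $-\partial_if$ are nonnegative and within a factor $\kappa$ of one another. Put
$$R(K,m)=1+(\kappa-1)(1-K/m)_+.$$

**Theorem 3 (Sharp loss from too few agents).** *Suppose Assumption 1 holds on $\mathbb R_+^d$, and let $K$ be finite.*

(i) *Let a $\kappa$-balanced generator be valid on $\mathcal L_K$. If a system has a limiting solution with at most $m$ nonzero coordinates, then $\operatorname{err}_K\le R(K,m)$. In particular, on every system:*

- *$\operatorname{err}\le R(K,d)$ if $g$ is convex and nondecreasing;*
- *$\operatorname{err}\le R(K,d)^2$ if $\varphi^\star$ is $\kappa$-balanced beyond radius $0$.*

(ii) *Let $P$ be multivariate Pareto, $K<d$ and $\kappa>1$. There is a $\kappa$-balanced generator, consisting of one law that satisfies Assumption 1 with the same $s$, with the following properties.*

- *For every reinsurance system with at most $K$ agents and any capital levels, eventually each generated solution is a true solution at the same level $u$, and the two peak densities are equal.*
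- *For every $K<M\le d$ and $1<r<R(K,M)$, some nondegenerate $M$-agent network has $\operatorname{err}=r$.*

*Consequently, for this $P$, the supremum of $\operatorname{err}$ over $\kappa$-balanced generators valid on $\mathcal L_K$ is $R(K,M)$ on $M$-agent networks and $R(K,d)$ on all systems.*

The generator in (ii) has gauge proportional to
$$\tilde g(z)=\|z\|+(\kappa-1)\,r_K(z),\tag{4}$$
where $r_K(z)$ is the sum of all but the $K$ largest coordinates of $z$. It understates the plausibility of shocks spread over more than $K$ factors. Under the Pareto law, a $K$-agent network always has an optimal scenario involving at most $K$ factors, so it cannot reveal this defect. Letting $\kappa\to\infty$ shows that, without balance, there is no bound even for $M=K+1$.

**Remark 1.** The square in (i) cannot be dropped. Let $d=2M$ with $M>K$, split $z=(z',z'')$ into two blocks of size $M$, and set
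$$g(z)=\|z\|+(\kappa-1)r_K(z'),\qquad \tilde g(z)=\|z\|+(\kappa-1)r_K(z'').$$
By fact (S) in Appendix A.2, both gauges have the same minimum as $\|z\|$ on every $K$-agent region. Hence the $\kappa$-balanced generator proportional to $(1+\tilde g)^{-(s+d)}$ is rank preserving on $\mathcal L_K$. Let $v',v''$ be the uniform unit vectors on the two blocks, and let $1<r<R(K,M)$. On the region $\{z\ge rv'\}\cup\{z\ge v''\}$, the generator selects $rv'$ and the true solution is $v''$. Thus $\operatorname{err}=rR(K,M)$, which can be made close to $R(K,d)^2$ when $K/d$ is small.

## 5. Approximate Validation

A fitted generator will rarely be exact, even on the networks used to check it. The next theorem measures how a small error on networks can grow on nonlinear systems.

**Theorem 4 (Sharp amplification).** *Suppose Assumption 1 holds on $\mathbb R^d_+$ and $g$ is nondecreasing. Let $\lambda>1$ and*
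$$\Lambda=\exp\Big(\frac\pi2\sqrt{\lambda^2-1}\Big).$$

(i) *If $\operatorname{err}\le\lambda$ on all networks, then $\operatorname{err}\le\Lambda$ on every system with nondecreasing limit. If the hypothesis holds only on $d$-agent networks, the bound $\Lambda^2$ holds. If $g$ is also convex and the hypothesis holds on one-agent networks, then $\operatorname{err}\le\Lambda$ on every system with convex nondecreasing limit.*

(ii) *Let $P$ be a spherical Student law folded onto the orthant. Put $\theta=\arccos(1/\lambda)$ and*
$$\Lambda_0=\lambda\exp\Big(\Big(\frac\pi2-\theta\Big)\sqrt{\lambda^2-1}\Big).$$
*There is a generator with $\operatorname{err}\le\lambda$ on all networks and with $\operatorname{err}=r$ on the loss $\max(z_1/r,z_2)$, for every $1<r<\Lambda_0$.*

Since $\log\Lambda_0/\log\Lambda\to1$ as $\lambda\downarrow1$, the constant $\pi/2$ is optimal in the first and third statements of (i). For $1<K<\infty$, the best constant in Proposition 1 lies between $\pi/2$ and $\pi$, and we do not determine it.

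The loss in (ii) occurs in the clearing model of GD's Example 2. Firm 2 has resources $z_1/r$ and owes $z_2$ to firm 1. Firm 1 has no other resources and owes $z_1/r+z_2$ to the outside node. Its unpaid obligation is then $\max(z_1/r,z_2)$.

### 5.1. Numerical Illustration

We evaluate the formulas at $d=10$ and $s=2.5$, values used in GD's experiments. For Pareto data and $\kappa=2$, Theorem 3 gives the following worst cases.

| Agents used for validation | 1 | 2 | 5 | 9 | 10 |
|---|---|---|---|---|---|
| Error factor | 1.9 | 1.8 | 1.5 | 1.1 | 1 |
| Likelihood loss (rounded) | 3050 | 1550 | 159 | 3.3 | 1 |

In Theorem 4, $\lambda=1.01$ corresponds to a likelihood loss of about $1.13$ on networks. It gives $\Lambda_0\approx1.237$ and $\Lambda\approx1.249$. The worst likelihood loss on monotone systems therefore lies between $14$ and $17$.

## Appendix A. Proofs of Main Results

### A.1. Proofs from Section 3

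We use two technical lemmas, proved in Appendix B. Fix $\lambda\ge1$. For $L,L'\in\mathcal L_*$, write $L\rightsquigarrow L'$ if
$$L'>1\quad\text{on}\quad\{L\ge1,\ g\le\lambda V(L)\}.$$

**Lemma 2 (Chains).** *The relation $\rightsquigarrow$ is open in $\mathcal L_*\times\mathcal L_*$. If $V(L)/V(L')>\exp(\frac\pi2\sqrt{\lambda^2-1})$, there is a finite chain $L=L_0\rightsquigarrow\cdots\rightsquigarrow L_n=L'$ of nonnegative linear combinations of $L$ and $L'$.*

**Lemma 3 (Generated level sets).** *Suppose (2) holds on $\mathcal L$ for some $\Lambda\ge1$. For $L\in\mathcal L$, the sets*
$$E_u(L)=\{z:f_u(uz)\ge m_u(L)\}$$
*eventually lie in a fixed ball, and $\limsup_u\sup_{E_u(L)}g_{\mathcal L}\le\Lambda V(L)$.*

**Proof of Proposition 1.**

**Step 1: A chain of accurate problems.** Let $V(L')>\Lambda V(L)$. Choose $\varepsilon>0$ so small that $L_0=L'+\varepsilon\ell$ and $L_n=(1-\varepsilon)L$ satisfy $V(L_0)>\Lambda V(L_n)$.

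The classes $\mathcal L_1$, $\mathcal L_\infty$ and $\mathcal L_*$ are closed under positive combinations. For them, Lemma 2 joins $L_0$ to $L_n$ inside $\mathcal L$. Every $\mathcal L_K$ is closed under positive combinations with $\ell$, because $\ell$ is linear on the orthant. In that case apply Lemma 2 twice, passing through the multiple of $\ell$ at which $V$ equals $\sqrt{V(L_0)V(L_n)}$.

Also $L_n\rightsquigarrow L$, and $\Lambda\ge\lambda$ because $\log\lambda\le\sqrt{\lambda^2-1}$. By openness, we can move $L_0,\dots,L_n$ into the given dense subset while keeping
$$L'\le L_0\rightsquigarrow L_1\rightsquigarrow\cdots\rightsquigarrow L_n\rightsquigarrow L_{n+1}:=L,\qquad V(L_0)>\lambda V(L_n).$$

**Step 2: Proof of (2).** For $i\le n$, the sets $\mathcal Y_u(L_i)$ are eventually bounded, and their cluster points lie in $\{L_i\ge1,\ g\le\lambda V(L_i)\}$. So eventually $\mathcal Y_u(L_i)\subset\{L_{i+1}\ge1\}$, and
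$$m_u(L')\le m_u(L_0)\le\cdots\le m_u(L_n)\le m_u(L).$$
Suppose equality holds throughout for arbitrarily large $u$. For those $u$, we have $\mathcal Y_u(L_0)\subset\cdots\subset\mathcal Y_u(L_n)$. Points of $\mathcal Y_u(L_0)$ satisfy $g\ge V(L_0)>\lambda V(L_n)$, which contradicts $\operatorname{err}\le\lambda$ at $L_n$. This proves (2).

**Step 3: Covered systems.** Let $L$ be the limit of a covered system, let $z^\star\in\mathcal Y^\star(L)$, and fix $\varepsilon>0$. There is $L_1\in\mathcal L$ with $(1+\varepsilon)L_1\le L$ and $L_1(z^\star)\ge(1+\varepsilon)^{-2}$. Thus $V(L_1)\le(1+\varepsilon)^2V(L)$.

The points of $\mathcal Y_u(L_1)$ are bounded by Lemma 3 and satisfy $L\ge1+\varepsilon$. By (1), they eventually belong to $\Gamma_u$. Hence the solutions of the system satisfy $\mathcal Y_u\subset E_u(L_1)$, and Lemma 3 gives $\operatorname{err}_{\mathcal L}\le\Lambda(1+\varepsilon)^2$. Let $\varepsilon\downarrow0$. ∎

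**Proof of Theorem 1.** Proposition 1 with $\lambda=1$ gives (a)⇒(b). Step 3 above uses only (2), so it gives (b)⇒(c).

For $\mathcal L_*$, statements (c) and (d) coincide. For $\mathcal L_K$, (c) implies that the generated solutions of a network $L$ are bounded and cluster in $\{L\ge1,\ g_K\le V(L)\}$. Lemma 1(iii) then gives (d).

Finally, (d)⇒(a) is immediate for $\mathcal L_*$, and follows from Lemma 1(iii) for $\mathcal L_K$. ∎

**Proof of Corollary 1.** For a system with limit $L$, the true peak density multiplied by $u^{s+d}$ tends to $V(L)^{-(s+d)}$ (GD, proof of Theorem 2, Step 4). Necessity follows from Theorem 1 and the choice $L=\ell/c$.

Conversely, Theorem 1 gives $\operatorname{err}=1$. Compare $L\in\mathcal L_*$ with multiples of $\ell$ at which $V$ is slightly above and slightly below $V(L)$. Rank preservation and (3) yield
$$u^{s+d}m_u(L)\to V(L)^{-(s+d)}.$$
All the solution sets involved are bounded. By (1), the generated peak of a system with limit $L$ therefore eventually lies between $m_u(L/(1+\varepsilon))$ and $m_u((1+\varepsilon)L)$. Let $\varepsilon\downarrow0$. ∎

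### A.2. Proofs from Section 4

The existence of basic optimal solutions in linear programming gives the following fact.

**(S)** *If $A$ has $K$ rows and $\{y\ge0:Ay\ge b\}$ is nonempty, then $\|y\|$ has a minimizer on this set with at most $K$ nonzero coordinates.*

We also need a geometric lemma, proved in Appendix B.

**Lemma 4.** *Let $z\in\mathbb R^d_+$ have $m\ge1$ nonzero coordinates, and put $R=R(K,m)$. There is $L\in\mathcal L_K$ such that $L(Rz)\ge1$ and*
$$y\ge0,\ L(y)\ge1\quad\Longrightarrow\quad\|(y-z)_+\|\ge\kappa\|(z-y)_+\|.$$

**Proof of Theorem 2.**

**Sufficiency.** If $z\in\mathcal Y^\star(L)$ with $L\in\mathcal L_K$, then $g_K(z)\ge V(L)L(z)\ge g(z)$. Density of $X_K$ and Lemma 1(i) therefore give $g_K=g$.

Take a generator valid on $\mathcal L_K$, a system with limit $L$, and $\varepsilon>0$. By density and scaling, there are $y$ and $L_1\in\mathcal L_K$ with
$$\mathcal Y^\star(L_1)=\{y\},\qquad L(y)>1,\qquad V(L_1)=g(y)<(1+\varepsilon)V(L).$$
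By Theorem 1(c) and $g_K=g$, the points of $\mathcal Y_u(L_1)$ converge to $y$. They eventually lie in $\Gamma_u$, so $\mathcal Y_u\subset E_u(L_1)$. Lemma 3 gives $\operatorname{err}\le1+\varepsilon$.

**Necessity.** Suppose $X_K$ is not dense. It is nonempty by Lemma 1(iii). Choose a continuous $\chi\ge0$ on $\Theta$ that vanishes on $X_K$ but not everywhere. Put $\tilde g(z)=g(z)(1+\chi(z/\|z\|))$, and take $f_u\propto(1+\tilde g)^{-(s+d)}$.

The generated solutions minimize $\tilde g$. They equal the true solution whenever $L\in\mathcal L_K$ has a unique one, so the generator is valid on $\mathcal L_K$.

Now regard $g$ and $\tilde g$ as losses. The minimum of $\tilde g$ equals $1$ on both $\{g\ge1\}$ and $\{\tilde g\ge1\}$, so $m_u(g)=m_u(\tilde g)$. However,
$$V(\tilde g)=(1+\max\chi)^{-1}<1=V(g).$$
The generator is thus not rank preserving on $\mathcal L_*$. ∎

**Proof of Corollary 2.**

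(i) An interior point $z$ is the unique solution of $L(y)=\min_iy_i/z_i$.

(ii) Here $g$ is proportional to $\|\cdot\|$. By (S), $X_{d-1}$ lies in the boundary of the orthant.

(iii) For interior $z$, set $a_i=\nabla N_i(z)/N_i(z)$, which has positive entries. By Cauchy–Schwarz, $a_i\cdot y\ge1$ implies $N_i(y)\ge N_i(z)$, with equality only at $y=z$. So $z$ is the unique solution of an $m$-agent network. Together with (i), this proves the first claim.

For the second claim, take $w_{ii}=T^2$ and all other weights equal to one. At $z=e_1+\dots+e_m$ we have $g(z)\ge m^{-1/(s+d)}T$. Let $A\ge0$ have at most $m-1$ rows, and apply (S) on the first $m$ coordinates. This gives $y\ge0$ with $Ay\ge Az$, $\|y\|\le m$, and $y_i=0$ for some $i\le m$. Then $g(y)\le N_i(y)\le m$. By Lemma 1(i), $g_{m-1}(z)\le m<g(z)$ for $T>m^2$. Theorem 2 shows that $m-1$ agents do not suffice. ∎

**Proof of Theorem 3.**

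**Part (i).** Let $L$ be the limit of the system, and let $z^\star$ be the given solution. Put $z=(1+\varepsilon)z^\star$, and let $L_1$ be the network supplied by Lemma 4 for $z$.

Eventually $z\in\Gamma_u$, and balance gives $m_u(L_1)\le f_u(uz)$. Hence $\mathcal Y_u\subset E_u(L_1)$. Since $R(K,\cdot)$ is nondecreasing,
$$V(L_1)\le R(K,m)\,g(z)=R(K,m)(1+\varepsilon)V(L).$$
Lemma 3 with $\Lambda=1$ now gives $\operatorname{err}_K\le R(K,m)$.

If $g$ is convex and nondecreasing, then $g_K=g$ by Lemma 1(ii). Suppose instead that $\varphi^\star$ is $\kappa$-balanced. For any $z\ne0$, the network $L_1$ of Lemma 4 satisfies $V(L_1)\ge g(z)$ and $L_1(z)\ge1/R(K,d)$. Thus $g\le R(K,d)\,g_K$, which gives the last bound.

**Part (ii): The generator.** With $\tilde g$ as in (4), set $f_u(x)=c_0(1+\tilde g(x))^{-(s+d)}$ for $\|x\|>1$. This is at most $f_P$, and we spread the remaining mass uniformly on $\{\|x\|\le1\}$. The resulting law satisfies Assumption 1.

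The function $\tilde g$ is a minimum of linear forms with coefficients in $\{1,\kappa\}$. It is therefore superadditive. Each such form $w$ satisfies
$$w\cdot(y-x)\ge\|(y-x)_+\|-\kappa\|(x-y)_+\|,$$
so the generator is $\kappa$-balanced.

**Exactness on $K$ agents.** A reinsurance stress region has the form $\{x\ge0:Ax\ge b\}$ and eventually avoids the unit ball. We have $\tilde g\ge\|\cdot\|$, with equality at points having at most $K$ nonzero coordinates. By (S), the two functions have the same minimum on the region, and every minimizer of $\tilde g$ minimizes $\|\cdot\|$. This proves the first property, and also validity on $\mathcal L_K$.

**Failure on $M$ agents.** Let
$$L(z)=\frac1r\min_{i\le M}\big\{\|z\|+(r-1)Mz_i\big\},\qquad v=\frac1M\sum_{i\le M}e_i.$$
Write $z=tv+y$ with $t=M\min_{i\le M}z_i$ and $y\ge0$. Then $L(z)=t+\|y\|/r$ and $\|z\|=t+\|y\|$. So $v$ is the unique true solution, and $L$ is nondegenerate.

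Since $\tilde g(v)=R(K,M)$, superadditivity gives
$$\tilde g(z)\ge tR(K,M)+\|y\|=rL(z)+t\,\big(R(K,M)-r\big).$$
The point $re_1$ is feasible and has $\tilde g=r$. Hence every generated solution has $t=0$ and $\|z\|=r$, so $\operatorname{err}=r$.

Finally, by (S), every $M$-agent network has a true solution with at most $M$ nonzero coordinates. Part (i) supplies the matching upper bounds. ∎

### A.3. Proofs from Section 5

**Proof of Theorem 4.**

**Part (i).** Apply Proposition 1 to $\mathcal L_\infty$, $\mathcal L_d$ and $\mathcal L_1$, respectively. In each case, Lemma 1(ii) shows that the class covers the stated systems and that $g_{\mathcal L}=g$.

**Part (ii).** Here $g$ is proportional to $\|\cdot\|_2$, and $\tan\theta=\sqrt{\lambda^2-1}$. Let $\alpha(z)\in[0,\pi/2]$ be the angle between $z$ and $e_1$. Put
$$\tilde g(z)=\|z\|_2\,e^{\alpha(z)\tan\theta},\qquad f_u\propto(1+\tilde g)^{-(s+d)}.$$

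Let $z$ minimize $\tilde g$ on a network region, and let $y$ be another point of that region. Rescale so that $\|z\|_2=1$, and write $y=pz+q$ with $q\perp z$. The region is convex, so $z_t=z+t(y-z)$ is feasible for $0\le t\le1$. As $t\downarrow0$,
$$\log\|z_t\|_2=t(p-1)+o(t),\qquad\alpha(z_t)\le\alpha(z)+t\|q\|_2+o(t),$$
where the second bound is the triangle inequality for angles. Minimality of $z$ and Cauchy–Schwarz give
$$1\le p+\|q\|_2\tan\theta\le\lambda\|y\|_2.$$
Hence $\operatorname{err}\le\lambda$ on every network.

On $\{z_1\ge r\}$, the minimum of $\tilde g$ is $r$, attained only at $re_1$. On $\{z_2\ge1\}$, the minimum is
$$\min_{0<\alpha\le\pi/2}\frac{e^{\alpha\tan\theta}}{\sin\alpha}=\Lambda_0,$$
attained at $\alpha=\pi/2-\theta$. For $1<r<\Lambda_0$, the generated solution for $\max(z_1/r,z_2)$ is therefore $re_1$. The true limiting solution is $e_2$, so $\operatorname{err}=r$. ∎

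## Appendix B. Proofs of Technical Lemmas

**Proof of Lemma 1.**

(i) If $L$ has exposure matrix $A$, then $Ay\ge Az$ implies $L(y)\ge L(z)$, and so $g(y)\ge V(L)L(z)$. Conversely, given $A$, delete the rows with $a_j\cdot z=0$ and divide each remaining row by $a_j\cdot z$. If no row remains, the minimum in the formula is zero. Otherwise we obtain $L\in\mathcal L_K$ with $L(z)=1$ and with $V(L)$ equal to that minimum. This proves the formula.

Let $z,z'$ lie in a bounded set. A minimizer $y$ for $(A,z)$ satisfies $g(y)\le g(z)$, so it is bounded uniformly in $A$. The point $y+(z'-z)_+$ is feasible for $(A,z')$. Uniform continuity of $g$ on bounded sets, and symmetry in $z$ and $z'$, give continuity of $g_K$.

(ii) Let $G\in\mathcal L_*$ be convex and nondecreasing, and let $\mathbf 1=(1,\dots,1)$. A subgradient $a$ at $z+\varepsilon\mathbf 1$ is nonnegative and nonzero. It satisfies $a\cdot y\le G(y)$ on the orthant, with equality at that point. Hence $a\cdot z\ge G(z)-\varepsilon G(\mathbf 1)$, so $\mathcal L_1$ covers $G$. A minimum of $K$ such suprema is a supremum of $K$-agent networks.

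If $G$ is only nondecreasing, then $G(y)\ge G(z)\min_{i:z_i>0}y_i/z_i$, with equality at $y=z$. So $\mathcal L_d$ covers $G$.

Finally, $L\le g$ implies $V(L)\ge1$, and hence $g_K\ge L$ for $L\in\mathcal L_K$. This gives the last assertion.

(iii) The sets $D=\{g\le1\}$ and $D_K=\{g_K\le1\}$ are compact, and $D\subset D_K$. Every $L\in\mathcal L_K$ has maximum $1/V(L)$ on both.

Let $L$ have positive exposures. For small $b\in\mathbb R^d$, the function $L_b(z)=L(z)+b\cdot z$ is again a network with positive exposures. Thus
$$F(b):=\max_DL_b=\max_{D_K}L_b.$$
The function $F$ is convex, and its subdifferential is the convex hull of the maximizers over either set. Uniqueness of the maximizer on $D$, uniqueness on $D_K$, and differentiability of $F$ at $b$ are therefore equivalent. Differentiability holds for almost every $b$, which proves density. Taking $b=0$ and multiplying the maximizers by $V(L)$ proves the second claim. ∎

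**Proof of Lemma 2.** For openness, let $L^k\to L$ and $L'^k\to L'$, and suppose that points $z_k$ satisfy
$$L^k(z_k)\ge1,\qquad g(z_k)\le\lambda V(L^k),\qquad L'^k(z_k)\le1.$$
The $z_k$ are bounded, and any cluster point shows that $L\rightsquigarrow L'$ fails. So the complement of the relation is closed.

To construct the chain, we may increase $\lambda$ slightly and assume $\lambda>1$.

**Step 1: Reduction to the plane.** Let $B$ be the convex hull of
$$\{(\pm L(z),\pm L'(z)):g(z)\le1\}.$$
It is a planar convex body, symmetric in both axes. Put $C=\lambda B\cap\mathbb R^2_+$, $\nu_\beta=(\cos\beta,\sin\beta)$ and $\tau_\beta=(-\sin\beta,\cos\beta)$. The support function $h(\beta)=\max_{p\in B}p\cdot\nu_\beta$ is positive and Lipschitz. For $0\le\beta\le\pi/2$, the loss
$$H_\beta=\frac{L\cos\beta+L'\sin\beta}{h(\beta)}$$
has $V(H_\beta)=1$. Also $h(0)=1/V(L)$ and $h(\pi/2)=1/V(L')$.

Define
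$$x(\beta)=\min\{x:h(\beta)\nu_\beta+x\tau_\beta\in C\}.$$
On $C$, the form $p\cdot\nu_\beta$ ranges over $[0,\lambda h(\beta)]$. So the line $p\cdot\nu_\beta=h(\beta)$ meets the interior of $C$, and $x(\beta)$ is continuous on $[0,\pi/2]$.

Where $h$ is differentiable in $(0,\pi/2)$, this line touches $B$ only at $h\nu_\beta+h'\tau_\beta$. By symmetry of $B$, that point lies in $C$. Thus $w=h'-x\ge0$ almost everywhere.

**Step 2: The cost of a fine chain.** Suppose $H_\beta(z)\ge1$ and $g(z)\le\lambda$. Then $p=(L(z),L'(z))$ lies in $C$ and satisfies $p\cdot\nu_\beta\ge h(\beta)$. Shrink $p$ radially until equality holds. The new point stays in $C$, and shrinking cannot increase its inner product with a nonnegative vector. Therefore, for $\varepsilon>0$ with $\beta+\varepsilon\le\pi/2$,
$$H_{\beta+\varepsilon}(z)\ge q(\beta,\varepsilon):=\frac{h(\beta)\cos\varepsilon+x(\beta)\sin\varepsilon}{h(\beta+\varepsilon)}.\tag{5}$$
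Take $\varepsilon=\pi/(2n)$ and $q_i=q(i\varepsilon,\varepsilon)$. These numbers are positive for large $n$. Telescoping the values of $h$ and passing to a Riemann sum gives
$$\sum_{i<n}\log q_i\ \longrightarrow\ \log\frac{h(0)}{h(\pi/2)}+\int_0^{\pi/2}\frac xh\,d\beta=-\int_0^{\pi/2}\frac wh\,d\beta.\tag{6}$$

**Step 3: An area bound.** Consider the locally Lipschitz map $T(\beta,\xi)=h(\beta)\nu_\beta+\xi\tau_\beta$ on the set
$$U=\{(\beta,\xi):0<\beta<\pi/2,\ h'(\beta)\text{ exists},\ x(\beta)<\xi<h'(\beta)\}.$$
Its Jacobian is $h'(\beta)-\xi$, and $T(U)\subset C\setminus B$.

The map is injective on $U$. Indeed, for $p\notin B$, the function $\gamma\mapsto p\cdot\nu_\gamma-h(\gamma)$ is positive exactly on one open arc, because the directions strictly separating $p$ from $B$ form a convex cone. If $p=T(\beta,\xi)$, this function vanishes at $\beta$ with derivative $\xi-h'(\beta)<0$. So $\beta$ is the upper endpoint of the arc, and $p$ determines $(\beta,\xi)$.

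Write $|\cdot|$ for area. The area formula for $T$ and the polar-coordinate formula for the polar body $B^\circ$ give
$$\frac12\int_0^{\pi/2}w^2\,d\beta=|T(U)|\le\frac{(\lambda^2-1)|B|}4,\qquad\frac12\int_0^{\pi/2}h^{-2}\,d\beta=\frac{|B^\circ|}4.$$
The Blaschke–Santaló inequality states that $|B|\,|B^\circ|\le\pi^2$ for every origin-symmetric planar convex body (see Schneider, 2014). By Cauchy–Schwarz,
$$\int_0^{\pi/2}\frac wh\,d\beta\le\frac12\sqrt{(\lambda^2-1)|B|\,|B^\circ|}\le\frac\pi2\sqrt{\lambda^2-1}.\tag{7}$$

**Step 4: The chain.** By (6), (7) and the hypothesis, for large $n$,
$$\prod_{i<n}q_i>\frac{V(L')}{V(L)}=\frac{h(0)}{h(\pi/2)}.$$
We can therefore choose $c_i>0$ with $c_0=h(0)$, $c_n=h(\pi/2)$ and $c_{i+1}q_i>c_i$. Put $L_i=c_iH_{i\varepsilon}$, so that $L_0=L$ and $L_n=L'$.

If $L_i(z)\ge1$ and $g(z)\le\lambda V(L_i)$, then (5) applies to $c_iz$. It gives $L_{i+1}(z)\ge c_{i+1}q_i/c_i>1$. Hence $L_i\rightsquigarrow L_{i+1}$. ∎

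**Proof of Lemma 3.** Choose $c$ with $V(\ell/c)>\Lambda V(L)$. By (2), eventually $E_u(L)\subset\{\|z\|<c\}$.

Suppose $z_k\in E_{u_k}(L)$, with $u_k\to\infty$, $z_k\to z$ and $g_{\mathcal L}(z)>\Lambda V(L)$. By the definition of $g_{\mathcal L}$ and rescaling, some $L'\in\mathcal L$ has $L'(z)>1$ and $V(L')>\Lambda V(L)$. For large $k$,
$$m_{u_k}(L')\ge f_{u_k}(u_kz_k)\ge m_{u_k}(L),$$
contradicting (2). Compactness and continuity of $g_{\mathcal L}$ complete the proof. ∎

**Proof of Lemma 4.** If $m\le K$, take $L(y)=\min_{i:z_i>0}y_i/z_i$.

Otherwise, rescale and reorder so that $\|z\|=1$ and $z_1\ge\dots\ge z_m>0$. Put
$$I=\{K,\dots,m\},\qquad n=m-K+1,\qquad q=\sum_{i\in I}z_i\le\frac nm.$$
The required inequality is equivalent to
$$\|y\|-1\ge(\kappa-1)\|(z-y)_+\|.\tag{8}$$
Use the first $K-1$ agents to impose $y_i\ge Rz_i$ for $i<K$. Under these constraints,
$$\|y\|\ge R(1-q)+\sum_{i\in I}y_i,\qquad\|(z-y)_+\|=q-\sum_{i\in I}\min(y_i,z_i).$$
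So (8) follows from $\sum_{i\in I}F_i(y_i)\ge b$, where
$$F_i(t)=t+(\kappa-1)\min(t,z_i),\qquad b=1-R(1-q)+(\kappa-1)q.$$
If $b\le0$, no further constraint is needed. This can happen only for $K\ge2$, since $b=\kappa$ when $K=1$.

If $b>0$, put $t_i=F_i^{-1}(b)>0$, and use the last agent to impose $\sum_{i\in I}y_i/t_i\ge1$. Each $F_i$ is increasing and concave with $F_i(0)=0$. Hence $F_i(y_i)\ge b\min(1,y_i/t_i)$, and summing proves (8).

It remains to check that $Rz$ satisfies the last constraint. This is clear if $t_i\le z_i$ for some $i\in I$. Otherwise $t_i=b-(\kappa-1)z_i$ for all $i\in I$. Using $\sum_{i\in I}z_i^2\ge q^2/n$, we get
$$\sum_{i\in I}z_it_i\le q\Big[1-R+Rq+(\kappa-1)\frac{q(n-1)}n\Big]\le Rq^2.$$
The last step holds because $(\kappa-1)q(n-1)/n\le(\kappa-1)(m-K)/m=R-1$. Cauchy–Schwarz now gives
$$\sum_{i\in I}\frac{z_i}{t_i}\ge\frac{q^2}{\sum_{i\in I}z_it_i}\ge\frac1R.$$
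Thus $L(Rz)\ge1$ for the network defined by these constraints. ∎
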